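\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Sampled Inputs and the Almost Lyapunov Buffer:\\
Sharp Rates and Exact Convergence for Analytic Systems}
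\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Testing a learned Lyapunov function on random states bounds only the volume $\epsilon$ of the set where it fails. In dimension $n$, Almost Lyapunov theory turns this into convergence up to a buffer of order $\epsilon^{1/n}$, provided the certificate is smooth. We determine what changes when the input is sampled. The system is discrete-time and real-analytic with invertible state Jacobian, and is followed until it leaves a compact set. The policy is arbitrary except that its input has a bounded conditional density.

For accessible systems the buffer, in the mean and in time average, is $O(\epsilon)$, with no continuity required of the certificate. For accessibility rank $r<n$ and a Lipschitz violation it is $O(\epsilon^{1/(n-r)})$. Both exponents are optimal. The buffer disappears if the input noise shrinks with the state and the violation fraction is below a positive threshold at every scale. This requires accessibility and nondegeneracy down to the goal, and a certificate comparable to the distance from the goal. We then obtain exponential convergence and, with high probability, safety over an infinite horizon. For ReLU certificates and a fixed sampler, the violation hypothesis can be certified by a number of random tests polylogarithmic in the Lipschitz constant. Exact minimization of the same certificate can fail. The constants depend on the system and the sampler, and the threshold must in general be exponentially small in $n$.
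\end{abstract}

\section{Introduction}

A Lyapunov or barrier certificate proves a statement about all trajectories from an inequality at all states. Learned certificates are rarely known to satisfy that inequality everywhere. The practical question is what can be concluded when it holds at most states.

\paragraph{Learned Certificates.}
Neural certificates can be verified formally in low dimension \cite{chang}. For larger problems they are often checked on samples \cite{boffi,dawson,kong}. The check needs no regularity, and $k$ successful tests bound the violation volume by about $1/k$. However, a feedback law can send every trajectory into the small set that the tests missed.

\paragraph{Almost Lyapunov Theory.}
Liu, Liberzon and Zharnitsky \cite{llz} showed that a $C^{1,1}$ function with violation volume $\epsilon$ still forces convergence up to a buffer of order $\epsilon^{1/n}$, under further hypotheses on the vector field. The root arises because a large violation of a Lipschitz inequality fills a ball. The same conversion from volume to radius appears in \cite{boffi,km}.

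Cheng, Tang and Yang \cite{s2diff} proposed that diffusion-sampled policies are the natural partner of this theory, and reported that their method $S^2$Diff outperforms optimization-based controllers. Their stated guarantee again has the buffer $\epsilon^{1/n}$. It treats the randomness of the sampler as a small disturbance, so it does not explain why sampling should help. It also requires a bounded Hessian, which the ReLU networks in their sample bound do not have.

\paragraph{Contribution.}
We show that sampling does help, and by how much. The setting is a discrete-time real-analytic system with invertible state Jacobian. It need not be control-affine or fully actuated, and it has no noise of its own.
\begin{enumerate}
\item If the input has a bounded conditional density, the buffer in the mean is $O(\epsilon)$ for accessible systems and arbitrary locally bounded certificates. It is $O(\epsilon^{1/(n-r)})$ for accessibility rank $r<n$ and Lipschitz violations (Theorem~\ref{thm:buffer}). Neither exponent can be improved.
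\item If the noise scales with the state, Assumption~\ref{as:scale} holds, and the certificate is comparable to the distance from the goal, there is a positive violation threshold below which no buffer remains (Theorem~\ref{thm:exact}).
\item In that setting, finitely many one-step tests certify a ReLU certificate together with a best-of-$N$ sampler. For fixed $N$, their number is polylogarithmic in the Lipschitz constant (Theorem~\ref{thm:test}).
\item For one and the same system and certificate, sampling can succeed while exact minimization fails from most initial states (Proposition~\ref{prop:greedy}).
\end{enumerate}
Table~\ref{tab} compares the guarantees. For accessible systems the dimension leaves the exponent, but it stays in the constants. Proposition~\ref{prop:dim} shows that this is unavoidable.

\paragraph{Related Work.}
Accessibility in discrete time is studied in \cite{js}, and its qualitative link to continuity of Markov kernels is classical \cite[Chapter~7]{mt}. Quantitative smoothing under finite-type conditions is known for Radon transforms \cite{cnsw}, convolutions of algebraic maps \cite{gh} and fast random switching \cite{bt}. Our main tool, Theorem~\ref{thm:spread}, belongs to this family. It uses the Malliavin idea of bounding inverse moments of a Jacobian \cite{nualart}. We prove it in the form needed here, which allows history-dependent inputs and a rank that is neither full nor constant.

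Transferring errors through a density bound is the concentrability argument of reinforcement learning \cite{munos}, where the bound is a hypothesis. For diffusions with noise in every direction, the corresponding tool is Krylov's estimate \cite{krylov}, whose sharp elliptic exponents were found recently \cite{ctw,hw}.

\begin{table}[h]
\centering\small
\caption{Guarantees from a violation volume $\epsilon$. The first two rows are in continuous time. The others are for discrete-time analytic systems with sampled inputs.}
\label{tab}
\begin{tabular}{llll}
\toprule
Result & Regularity & Accessibility & Buffer\\
\midrule
Liu et al.\ \cite{llz} & $V\in C^{1,1}$ & not used & $\epsilon^{1/n}$\\
$S^2$Diff \cite{s2diff}, as stated & $V\in C^2$ & not used & $\epsilon^{1/n}$\\
\midrule
Theorem~\ref{thm:buffer} & Lipschitz violation & rank $r<n$ & $\epsilon^{1/(n-r)}$, on average\\
Theorem~\ref{thm:buffer} & $V$ locally bounded & rank $n$ & $\epsilon$, on average\\
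Theorem~\ref{thm:exact} & $\|x\|\le V\le L\|x\|$ & Assumption~\ref{as:scale} & none, below a threshold at all scales\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}

Throughout the paper the system is
\begin{equation}\label{eq:plant}
x_{t+1}=F(x_t,u_t),
\end{equation}
where $F:\R^n\times\R^m\to\R^n$ is \emph{real-analytic} and $\partial_xF$ is \emph{invertible} everywhere. Examples are the sample-and-hold map of a complete analytic system $\dot x=f(x,u)$, and the Euler map $x+hf(x,u)$ for analytic, globally Lipschitz $f$ and small $h$. We fix a compact set $\X\subset\R^n$ and put $\tau=\min\{t:x_t\notin\X\}$. The state reached from $x$ under the inputs $\mathbf u=(u_0,\dots,u_{k-1})$ is written $\Phi_k(x,\mathbf u)$.

\begin{definition}[Accessibility Rank]
The rank of the system at $x$ is
\[
r(x)=\max_{k,\mathbf u}\ \rank\partial_{\mathbf u}\Phi_k(x,\mathbf u).
\]
We write $r=\min_{x\in\X}r(x)$, and call the system \emph{accessible} if $r=n$.
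\end{definition}

\begin{remark}
For a linear system, $r$ is the Kalman rank. Accessibility says that reachable sets have interior, and says nothing about whether the goal can be reached. One input can suffice: the Euler model of a pendulum has rank two after two steps.
\end{remark}

Let $\F_t$ be the information available just before $u_t$ is drawn. Thus $x_t$ is $\F_t$-measurable and $u_t$ is $\F_{t+1}$-measurable.

\begin{definition}[Diffuse Policy]
Fix a compact set $\U\subset\R^m$ and $M\ge1$. A policy is \emph{$M$-diffuse} if, on $\{t<\tau\}$, the conditional law of $u_t$ given $\F_t$ is carried by $\U$ and has density at most $M$.
\end{definition}

\paragraph{Problem Definition.}
Let $\X_1=\{x:\dist(x,\X)<1\}$, and let $V:\R^n\to[0,\infty)$ be Borel and locally bounded. We call $V$ an almost Lyapunov function for a policy if, on $\{t<\tau\}$,
\begin{equation}\label{eq:almost}
\E[V(x_{t+1})\mid\F_t]\le\rho V(x_t)+\beta+g(x_t),
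\qquad \Vol\{x\in\X_1:g(x)>0\}\le\epsilon .
\end{equation}
Here $\rho\in(0,1)$, $\beta\ge0$, and the \emph{violation} $g:\X_1\to[0,H]$ is Borel. An exact certificate has $g=0$ and gives the long-run level $\beta/(1-\rho)$. The \emph{buffer} is the excess over this level.

\paragraph{Challenges for Deterministic Policies.}
A deterministic trajectory can stay in a null set forever. A volume bound is therefore useless without regularity of $g$, and with Lipschitz regularity it gives only $g=O(\epsilon^{1/n})$. This leads to the following question.
\begin{center}
\emph{When does sampling the input make a small violation volume harmless?}
\end{center}

\section{Method}

We first show that sampled inputs spread the state, whatever the policy tries to do. We then adapt the noise to the distance from the goal and describe a finite test. The guarantees come last. Proofs are in Appendix~\ref{app:proofs}.

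\subsection{Sampling Policies and Spreading of the State}

The following samplers are diffuse.
\begin{itemize}
\item \emph{Selection among proposals.} Draw $N$ plans whose first inputs lie in $\U$ and have density at most $M_0$. Choose one plan by any rule and apply its first input. A union bound shows that this input has density at most $NM_0$. This covers best-of-$N$ and Gibbs resampling at every temperature.
\item \emph{A final noise step.} Take the output of any bounded planner or denoiser, and add independent bounded noise with a bounded density.
\item \emph{Gibbs guidance.} Let $\U$ be a cube, $V$ Lipschitz, and $e(x,u)=[V(F(x,u))-\rho V(x)]^+$. Draw $u$ with density proportional to $\exp(-e^2/\gamma)$. This is a one-step form of the stability guidance in \cite{s2diff}.
\end{itemize}
In the last case \eqref{eq:almost} holds with the Lipschitz function $g=\min_ue$, so the violation set consists of the states where no input works. Indeed, $\{u:e\le g+\sqrt\gamma\}$ has volume at least $c\gamma^{m/2}$ for $\gamma\le\frac12$. The Gibbs variational principle gives $\E e^2\le(g+\sqrt\gamma)^2+\gamma\log(C\gamma^{-m/2})$, so one can take $\beta=O(\sqrt{\gamma\log(1/\gamma)})$.

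For a Borel set $\Omega\subset\R^n$ of finite volume, put
\[
w_\Omega=\one_\Omega\quad\text{if }r=n,
\qquad
w_\Omega=\dist(\cdot,\Omega^c)^{\,n-r}\quad\text{if }r<n .
\]

\begin{theorem}[Spreading]\label{thm:spread}
There are $T\ge1$ and $C$, depending only on $F,\X,\U$, such that for every $M$-diffuse policy, every $t$ and every such $\Omega$,
\[
\E\big[w_\Omega(x_{t+T})\,\one_{\{t+T\le\tau\}}\bigm|\F_t\big]\le CM^T\Vol(\Omega).
\]
\end{theorem}

The endpoint map may have critical points for every horizon, and near them the law of the state can concentrate. The proof splits the horizon into blocks. The whole map is nearly critical only if every block is, and with enough blocks this is too rare to matter.

\subsection{Scaled Sampling and a Finite Test}\label{sec:scale}

Noise of fixed size prevents convergence to a point, so we now let it shrink near the goal $0\in\X$. Fix positive integers $a_1,\dots,a_n$ and put $D_sx=(s^{a_1}x_1,\dots,s^{a_n}x_n)$. Let $\|\cdot\|$ be continuous and positive away from $0$, with $\|D_sx\|=s\|x\|$ for $s>0$. Write $\Ball_s=\{\|x\|\le s\}$ and $R=\max_\X\|x\|$. The \emph{standard scaling} has all $a_i=1$ and $\|\cdot\|$ a norm.

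Fix also a norm $|\cdot|$ on $\R^m$ and $\kappa>0$. For $M\ge1$, a policy is \emph{scaled $M$-diffuse} if, on $\{t<\tau\}$, we have $|u_t|\le\kappa\|x_t\|$ and the conditional density of $u_t$ is at most $M\|x_t\|^{-m}$.

\begin{assumption}\label{as:scale}\leavevmode
\begin{enumerate}
\item[(i)] $F(0,0)=0$, and $G(s,z,v)=D_s^{-1}F(D_sz,sv)$ extends analytically across $s=0$.
\item[(ii)] $F$ has rank $n$ at every $x\in\X\setminus\{0\}$, and the system $G(0,\cdot,\cdot)$ has rank $n$ at every $z\ne0$.
\item[(iii)] For some $\Lambda\ge1$, we have $\Lambda^{-1}\|x\|\le\|F(x,u)\|\le\Lambda\|x\|$ whenever $x\in\X$ and $|u|\le\kappa\|x\|$.
\end{enumerate}
\end{assumption}

With the standard scaling, (i) holds whenever $F(0,0)=0$. Then $G(0,\cdot,\cdot)$ is the linearization, which (ii) requires to be controllable, and (iii) holds for a small Euler step. Other weights cover nonholonomic systems. For example,
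$F(x,u)=(x_1+u_1,\,x_2+u_2,\,x_3+x_1u_2-x_2u_1)$
satisfies the assumption with weights $(1,1,2)$ and small $\kappa$.

\paragraph{The Test.}
The \emph{best-of-$N$ policy} draws $v_1,\dots,v_N$ independently and uniformly from $\{|v|\le\kappa\}$. It applies an input $\|x\|v_i$ attaining
\[
\varrho(x,\mathbf v)=\min_{i\le N}\frac{V(F(x,\|x\|v_i))}{V(x)} .
\]
Put $s_j=2^{-j}R$. For each $j=0,\dots,j_*$, draw $k$ independent pairs $(x,\mathbf v)$, with $x$ uniform on $\Ball_{s_j}$ and $\mathbf v$ as above. The certificate \emph{passes} if $\varrho(x,\mathbf v)\le e^{-2\lambda}$ for every drawn pair with $x\in\X$. The data do not depend on $V$, so they can also be used for training.

\subsection{Theoretical Results}

\begin{theorem}[Sharp Buffer]\label{thm:buffer}
Suppose that \eqref{eq:almost} holds for an $M$-diffuse policy. With $T$ and $C$ depending only on $F,\X,\U$, put
\[
\Delta=
\begin{cases}
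CM^TH\,\epsilon, & \text{if } r=n,\\[2pt]
CM^T(L+H)\,\epsilon^{1/(n-r)}, & \text{if } r<n \text{ and } g \text{ is $L$-Lipschitz}.
\end{cases}
\]
Then, for every $x_0\in\X$ and $t\ge T$,
\begin{equation}\label{eq:mean}
\E\big[V(x_t)\one_{\{t\le\tau\}}\big]\le\rho^tV(x_0)+\frac{H\rho^{t-T}+\beta+\Delta}{1-\rho}.
\end{equation}
Moreover, almost surely on $\{\tau=\infty\}$,
\begin{equation}\label{eq:avg}
\limsup_{t\to\infty}\frac1t\sum_{i<t}V(x_i)\le\frac{\beta+\Delta}{1-\rho}.
\end{equation}
\end{theorem}

The classical exponent $1/n$ is the case $r=0$, in which the input has no effect. For an accessible system and a fixed sampler, a violation volume of order $1/k$ gives a buffer of order $1/k$ in every dimension.

\begin{theorem}[Safety and Stability without a Buffer]\label{thm:exact}
Under Assumption~\ref{as:scale} there are $T$ and $C$, depending only on the data in that assumption, with the following property. Let $\lambda>0$, and let $V$ be Borel with $\|x\|\le V(x)\le L\|x\|$. Suppose that a scaled $M$-diffuse policy and a Borel function $q\ge0$ satisfy
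\begin{equation}\label{eq:fraction}
\begin{gathered}
\Prob\big(V(x_{t+1})>e^{-\lambda}V(x_t)\mid\F_t\big)\le q(x_t)\quad\text{on }\{t<\tau\},\\
\int_{\Ball_s\cap\X}q\,dx\le\epsilon\Vol(\Ball_s)\quad\text{for all }s>0 .
\end{gathered}
\end{equation}
Assume that
\begin{equation}\label{eq:threshold}
p:=CM^T\Big(1+\frac{\log(L\Lambda)}{\lambda}\Big)\,\epsilon\le1 .
\end{equation}
\begin{enumerate}
\item[(A)] For every $x_0\in\X\setminus\{0\}$, almost surely either $\tau<\infty$ or $\limsup_t t^{-1}\log\|x_t\|\le-\lambda/2$.
\item[(B)] For every $x_0\in\X\setminus\{0\}$, with probability at least $1-p$,
\[
V(x_t)\le e^{-\lambda(t-T)/2}V(x_T)\qquad\text{for all }T\le t\le\tau .
\]
\item[(C)] If $x_0$ is uniform on some $\Ball_s$, then with probability at least $1-p$,
\[
V(x_t)\le e^{-\lambda t/2}V(x_0)\qquad\text{for all }0\le t\le\tau .
\]
\end{enumerate}
Suppose also that $V>c$ outside $\X$. On the event in (C), $V(x_0)\le c$ implies $\tau=\infty$. On the event in (B), the same follows from $T\le\tau$ and $V(x_T)\le c$.
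\end{theorem}

Thus, when $\X$ is the safe set, $V$ acts as a control Lyapunov barrier function over an infinite horizon. If the policy keeps $\X$ invariant, (A) gives almost sure exponential convergence from every initial state.

\begin{theorem}[Certification from Finitely Many Samples]\label{thm:test}
Let Assumption~\ref{as:scale} hold with the standard scaling. Let $\lambda,p,s_*\in(0,1]$ and $\delta\in(0,\frac12]$, with $\Ball_{s_*}\subset\X$. Fix a finite family $\mathcal V$ of $L$-Lipschitz functions $V\ge\|\cdot\|$, each positively homogeneous of degree one on $\Ball_{s_*}$. One can choose $j_*$ and $k$ so that the test uses at most
\[
\frac{CN^T}{p\lambda}\,\log^2\!\Big(\frac{2L}{\lambda s_*}\Big)\log\frac{|\mathcal V|}{\delta}
\]
pairs and the following holds with probability at least $1-\delta$. Every $V\in\mathcal V$ that passes satisfies, with its best-of-$N$ policy, all conclusions of Theorem~\ref{thm:exact} with the given $p$. Here $T$ and $C$ depend only on the data in Assumption~\ref{as:scale}.
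\end{theorem}

For example, $\mathcal V$ can consist of the functions $\|x\|+|\mathcal N(x)|$, where $\mathcal N$ ranges over the bias-free ReLU networks with a fixed architecture and floating-point weights. A held-out test has $|\mathcal V|=1$. Since only $\log L$ enters, the product of the layer norms is an adequate Lipschitz bound.

The test can be passed. Suppose that at every state a fraction at least $a$ of the proposals achieves the ratio $e^{-2\lambda}$. Then each pair fails with probability at most $e^{-aN}$, while the number of pairs is polynomial in $N$.

\section{Examples and Sharpness}

We examine the hypotheses through four questions. Proofs are in Appendix~\ref{app:examples}.

\medskip\noindent(1) \emph{Would exact minimization do as well as sampling?} No.

\begin{proposition}\label{prop:greedy}
Let $F(x,u)=x+u$ on $\R^n$, with maximum norms, $\kappa=\frac12$ and $\X=\Ball_4$. For every $\delta>0$ there are a continuous piecewise linear $V$ with $\|x\|\le V\le4\|x\|$, and an integer $N$, such that:
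\begin{enumerate}
\item[(a)] outside a set of volume at most $\delta$, some input with $|u|\le\frac12\|x\|$ at least halves $V$;
\item[(b)] every policy that minimizes $V(F(x,u))$ over these inputs is eventually trapped on $\{\|x\|=1\}$, from every $x_0$ with $\frac34\le\|x_0\|\le4$;
\item[(c)] for $x_0$ uniform on $\Ball_1$, the best-of-$N$ policy stays in $\X$ and converges exponentially to $0$ with probability at least $1-\delta$.
\end{enumerate}
\end{proposition}

\noindent(2) \emph{Is accessibility needed?} For certificates without regularity it is. The next statement is a converse to the case $r=n$ of Theorem~\ref{thm:buffer}, for every system that preserves $\X$.

\begin{proposition}\label{prop:necessary}
Suppose that $F(\X\times\U)\subset\X$ and $r<n$. There are $x_0\in\X$ and a bounded Borel $V$ such that every diffuse policy satisfies \eqref{eq:almost} with $\beta=\epsilon=0$, and yet $V(x_t)=1$ for all $t$.
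\end{proposition}

\noindent(3) \emph{Can the exponents be improved?} No.

\begin{proposition}\label{prop:sharp}
For every $0\le r\le n$ there is a linear system of rank $r$ for which \eqref{eq:avg} fails if the exponent of $\epsilon$ in $\Delta$ is increased.
\end{proposition}

\noindent(4) \emph{Can the threshold be independent of the dimension?} No, under any policy. In particular, a violation rate of one percent certifies nothing by itself in high dimension.

\begin{proposition}\label{prop:dim}
Use Euclidean norms and $\kappa=\frac1{20}$. There is $c>0$ such that, for all large $n$ divisible by $16$, some linear system on $\R^n$ satisfies Assumption~\ref{as:scale} with $\Lambda=3$ and has the following property. For all $x$ outside a fraction $e^{-cn}$ of each $\Ball_s$, every admissible input multiplies $V=\|\cdot\|$ by at most $0.9$, and yet every admissible trajectory from $x$ diverges.
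\end{proposition}

\section{Conclusion}

For analytic systems, sampled inputs turn a bound on the violation volume into a bound on how often trajectories meet violations. The accessibility rank determines the worst-case buffer, and scaled noise can remove it. This gives a precise form to the link between sampling and Almost Lyapunov theory proposed in \cite{s2diff}.

The results have limits. They concern discrete time, and safety holds with high probability, not almost surely. The constants $T$ and $C$ come from compactness, and the factor $M^T$ grows as the sampler concentrates. A weighted mean of proposals, as used in model-based diffusion \cite{pan}, need not be diffuse. It is covered once a final resampling or noise step is added.

\begin{thebibliography}{99}\small
\bibitem{bt} M. Bena\"im and O. Tough. Regularity of the stationary density for systems with fast random switching. Preprint, 2022.
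\bibitem{boffi} N. Boffi, S. Tu, N. Matni, J.-J. Slotine and V. Sindhwani. Learning stability certificates from data. \emph{CoRL}, 2020.
\bibitem{ccw} A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. \emph{J. Amer. Math. Soc.} 12, 1999.
\bibitem{chang} Y.-C. Chang, N. Roohi and S. Gao. Neural Lyapunov control. \emph{NeurIPS}, 2019.
\bibitem{ctw} S. Chen, N. S. Trudinger and X.-J. Wang. Sharp maximum estimates for linear uniformly elliptic equations with measurable coefficients. arXiv:2610.23596, 2026.
\bibitem{s2diff} X. Cheng, X. Tang and Y. Yang. Safe and stable control via Lyapunov-guided diffusion models. arXiv:2509.25375, 2025.
\bibitem{cnsw} M. Christ, A. Nagel, E. M. Stein and S. Wainger. Singular and maximal Radon transforms: analysis and geometry. \emph{Ann. of Math.} 150, 1999.
\bibitem{dawson} C. Dawson, Z. Qin, S. Gao and C. Fan. Safe nonlinear control using robust neural Lyapunov-barrier functions. \emph{CoRL}, 2021.
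\bibitem{gh} I. Glazer and Y. I. Hendel. On singularity properties of convolutions of algebraic morphisms. \emph{Selecta Math.} 25, 2019.
\bibitem{hw} J.-Y. Hung and N. Wu. Sharp $L^q$ estimate of adjoint problem and Pucci conjecture. arXiv:2610.19633, 2026.
\bibitem{js} B. Jakubczyk and E. D. Sontag. Controllability of nonlinear discrete-time systems: a Lie-algebraic approach. \emph{SIAM J. Control Optim.} 28, 1990.
\bibitem{kong} C.-W. Kong, S. Escobar, I. Gracia, J. McMahon and M. Lahijanian. Training with hard constraints: learning neural certificates and controllers for SDEs. arXiv:2602.23526, 2026.
\bibitem{km} A. Koochakzadeh and J. G. Makin. Sharp sample complexity for Lyapunov-based control of unknown systems. arXiv:2612.00518, 2026.
\bibitem{krylov} N. V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{llz} S. Liu, D. Liberzon and V. Zharnitsky. Almost Lyapunov functions for nonlinear systems. \emph{Automatica} 113, 2020.
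\bibitem{mt} S. P. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.
\bibitem{munos} R. Munos. Performance bounds in $L_p$-norm for approximate value iteration. \emph{SIAM J. Control Optim.} 46, 2007.
\bibitem{nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, 2006.
\bibitem{pan} C. Pan, Z. Yi, G. Shi and G. Qu. Model-based diffusion for trajectory optimization. \emph{NeurIPS}, 2024.
\end{thebibliography}

\appendix

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$\Phi_k$, $r$ & $k$-step endpoint map, accessibility rank\\
$\tau$ & exit time from $\X$\\
$M$, $N$ & density bound, number of proposals\\
$D_s$, $G$, $\Ball_s$ & dilation, rescaled system, ball of radius $s$\\
$J(A)$ & largest absolute value of an $r\times r$ minor of a matrix $A$\\
$C$, $c$ & positive constants, independent of the policy and the certificate\\
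\bottomrule
\end{tabular}
\end{center}

\section{Preliminaries}

\begin{lemma}[Sublevel Sets]\label{lem:sub}
Let $P_1,\dots,P_l$ be real-analytic functions of $(y,u)\in\R^{d'}\times\R^d$. Let $\K\subset\R^{d'}$ be compact and $Q\subset\R^d$ a closed cube. Suppose that for each $y\in\K$ some $P_i(y,\cdot)$ is not identically zero. Then there are $\alpha,C>0$ and a neighborhood $\K'$ of $\K$ such that
\[
\Vol\{u\in Q:\max_i|P_i(y,u)|\le\eta\}\le C\eta^\alpha
\qquad\text{for all }y\in\K',\ \eta>0 .
\]
\end{lemma}

\begin{proof}
By analyticity, at each point of $\K\times Q$ some directional derivative $\partial_e^kP_i$ in the variable $u$ is nonzero, where $k\ge0$. Cover $\K\times Q$ by finitely many products of open balls, on each of which one such derivative has modulus at least $c$. These products also cover $\K'\times Q$ for some neighborhood $\K'$.

Let $\eta<\min(c,1)$. The pieces with $k=0$ contribute nothing. For the others we use the one-dimensional sublevel estimate \cite{ccw}: if $|\varphi^{(k)}|\ge c$ on an interval, then $\{|\varphi|\le\eta\}$ has length at most $C_k(\eta/c)^{1/k}$ in that interval. Apply it on the lines parallel to $e$ and use Fubini's theorem. Larger $\eta$ are covered by increasing $C$.
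\end{proof}

\begin{lemma}[Maps That Are Rarely Critical]\label{lem:push}
Let $1\le r\le n$, and let $Q\subset\R^d$ be a closed cube of side at least $1$. Let $\Psi:Q\to\R^n$ be $C^2$, with first and second derivatives bounded by $K$. Let $E\subset Q$ be Borel, let $\eta_0>0$, and put $E'=\{u\in Q:\dist(u,E)\le\eta_0\}$. Suppose that
\begin{equation}\label{eq:rare}
\Vol\{u\in E':J(D\Psi(u))\le\eta\}\le A\eta^{r+2}\qquad\text{for all }\eta>0 .
\end{equation}
Then $\int_Ew_\Omega(\Psi(u))\,du\le C\Vol(\Omega)$, where $C$ depends only on $n,d,K,A,\eta_0$.
\end{lemma}

\begin{proof}
Write $J(u)=J(D\Psi(u))$, and let $J_*$ be an upper bound for $J$ depending only on $K$ and $n$. By \eqref{eq:rare}, almost every point of $E$ lies in one of the sets
\[
E_\eta=\{u\in E:\eta/2<J(u)\le\eta\},\qquad\eta=2^{-i}J_*,\quad i\ge0 .
\]
Fix such an $\eta$. Partition $Q$ into equal cubes of side $\ell\in[c\eta/2,c\eta]$, where $c$ is chosen below.

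Let a cube $Q'$ of the partition contain a point $u^0\in E_\eta$. Choose a minor exceeding $\eta/2$ in modulus at $u^0$. Let $I$ be its set of rows, and write $u=(v,v')$, where $v\in\R^r$ collects its columns. The least singular value of $\partial_v\Psi_I(u^0)$ is at least $c_1\eta$, with $c_1$ depending only on $K$ and $n$. Choose $c$, independently of $\eta$, so small that:
\begin{itemize}
\item $Q'$ has diameter at most $\eta_0$;
\item every $r\times r$ minor varies by at most $\eta/4$ on $Q'$;
\item $\partial_v\Psi_I$ varies by at most $c_1\eta/2$ in operator norm on $Q'$.
\end{itemize}
Then $Q'\subset\{u\in E':J(u)\le2\eta\}$. For fixed $v'$, the map $v\mapsto\Psi_I(v,v')$ is injective on the slice of $Q'$, and its Jacobian has modulus at least $\eta/4$.

Let $\iota$ embed $\R^{n-r}$ into the coordinates outside $I$. The map
\[
(v,y)\longmapsto\Psi(v,v')+\iota y
\]
is also injective, with Jacobian of modulus at least $\eta/4$. If $r<n$, it sends the set $\{|y|<\dist(\Psi(v,v'),\Omega^c)\}$ into $\Omega$. If $r=n$, there is no variable $y$, and it sends $\{\Psi(v,v')\in\Omega\}$ into $\Omega$. In both cases the change of variables formula gives
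\[
\int w_\Omega(\Psi(v,v'))\,dv\le C\eta^{-1}\Vol(\Omega).
\]
Integrating in $v'$,
\[
\int_{Q'}w_\Omega(\Psi)\le C\ell^{d-r}\eta^{-1}\Vol(\Omega)\le C\Vol(Q')\,\eta^{-r-1}\Vol(\Omega).
\]
By \eqref{eq:rare}, the cubes that meet $E_\eta$ have total volume at most $A(2\eta)^{r+2}$. Hence $\int_{E_\eta}w_\Omega(\Psi)\le C\eta\Vol(\Omega)$. Sum over $\eta$.
\end{proof}

\section{Theoretical Guarantees}\label{app:proofs}

\subsection{Spreading of the State}

\begin{proof}[Proof of Theorem~\ref{thm:spread}]
If $r=0$, then $w_\Omega\le C\Vol(\Omega)$ everywhere, since $\Omega$ contains the open ball of radius $\dist(y,\Omega^c)$ about any point $y$. Let $r\ge1$.

\textbf{Step 1.} One block.

The set of $x$ for which $\partial_{\mathbf u}\Phi_k(x,\cdot)$ has rank at least $r$ somewhere is open. It increases with $k$, because $\partial_xF$ is invertible. By compactness it contains $\X$ for some $k=T_0$. Let $Q_0\supset\U^{T_0}$ be a cube of side at least $1$. Lemma~\ref{lem:sub}, applied to the minors, gives $\alpha>0$ and a neighborhood $\X'$ of $\X$ such that
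\begin{equation}\label{eq:block}
\Vol\{\mathbf u\in Q_0:J(\partial_{\mathbf u}\Phi_{T_0}(x,\mathbf u))\le\eta\}\le C\eta^\alpha
\qquad\text{for all }x\in\X' .
\end{equation}

\textbf{Step 2.} Many blocks.

Choose an integer $b$ with $b\alpha\ge r+2$, and put $T=bT_0$ and $Q=Q_0^b$. Fix $x\in\X$ and let $\Psi=\Phi_T(x,\cdot)$. Its first two derivatives are bounded on $Q$, uniformly in $x$. Let $E\subset Q$ be the set of inputs for which the states at times $0,\dots,T-1$ lie in $\X$. For $\eta_0$ small, independently of $x$, these states lie in $\X'$ for all inputs in $E'$.

Write $\mathbf u=(\mathbf u^1,\dots,\mathbf u^b)$, and let $y_j$ be the state at the start of block $j$. By the chain rule,
\[
\partial_{\mathbf u^j}\Psi=\Pi_j\,\partial_{\mathbf u}\Phi_{T_0}(y_j,\mathbf u^j),
\]
where $\Pi_j$ is a product of fewer than $T$ matrices $\partial_xF$. By compactness $\Pi_j^{-1}$ is bounded. The Cauchy--Binet formula therefore gives
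\[
J(\partial_{\mathbf u}\Phi_{T_0}(y_j,\mathbf u^j))\le C\,J(D\Psi)\qquad\text{for every }j .
\]
The state $y_j$ depends only on the earlier blocks. Integrate over $\mathbf u^b,\dots,\mathbf u^1$ in that order, and use \eqref{eq:block} each time. This gives
\[
\Vol\{\mathbf u\in E':J(D\Psi)\le\eta\}\le C\eta^{b\alpha}.
\]
Thus \eqref{eq:rare} holds for $\eta\le1$, and it is trivial for $\eta>1$. Lemma~\ref{lem:push} yields $\int_Ew_\Omega(\Psi)\le C\Vol(\Omega)$, uniformly in $x\in\X$.

\textbf{Step 3.} Arbitrary policies.

On $\{t<\tau\}$, take $x=x_t$. The event $\{t+T\le\tau\}$ then means that $(u_t,\dots,u_{t+T-1})\in E$. Condition successively on $\F_{t+T-1},\dots,\F_t$, and bound each conditional density by $M$. The expectation in the theorem is at most $M^T\int_Ew_\Omega(\Psi)$.
\end{proof}

\begin{lemma}[Spreading at Every Scale]\label{lem:scaled}
Under Assumption~\ref{as:scale} there are $T$ and $C_0$ with the following property. Let the policy be scaled $M$-diffuse, and let $q\ge0$ satisfy the second line of \eqref{eq:fraction}.
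\begin{enumerate}
\item[(a)] If $x_0\ne0$, then $\E[q(x_{t+T})\one_{\{t+T<\tau\}}\mid\F_t]\le C_0M^T\epsilon$ for all $t\ge0$.
\item[(b)] If $x_0$ is uniform on some $\Ball_s$, then $\E[q(x_i)\one_{\{i<\tau\}}]\le C_0M^T\epsilon$ for all $i<T$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $J$ refers to $n\times n$ minors. We have $\det\partial_zG(s,z,v)=\det\partial_xF(D_sz,sv)\ne0$, also at $s=0$ by continuity. Let $\Phi^s_k$ be the endpoint map of $G(s,\cdot,\cdot)$. The definition of $G$ gives
\begin{equation}\label{eq:rescale}
\Phi_k^s(z,\mathbf v)=D_a\Phi_k^{as}(D_a^{-1}z,\mathbf v/a)\qquad\text{for }a>0 .
\end{equation}
Put $\K=\{(s,z):0\le s\le R,\ \|z\|=1,\ D_sz\in\X\}$. This set is compact, and by (ii) the system $G(s,\cdot,\cdot)$ has rank $n$ at $z$ for every $(s,z)\in\K$. As in Step 1, one horizon $T_0$ attains this rank throughout $\K$. Let $Q_0\subset\R^{mT_0}$ be a cube containing all $\mathbf v$ with $\max_i|v_i|\le2\kappa\Lambda^{T_0}$. Lemma~\ref{lem:sub} gives $\alpha>0$ and a neighborhood $\K'$ of $\K$ such that
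\begin{equation}\label{eq:block2}
\Vol\{\mathbf v\in Q_0:J(\partial_{\mathbf v}\Phi^s_{T_0}(z,\mathbf v))\le\eta\}\le C\eta^\alpha
\qquad\text{for all }(s,z)\in\K' .
\end{equation}
Choose an integer $b$ with $b\alpha\ge n+2$, and put $T=bT_0$.

(a) Fix $(s,z_0)\in\K$ with $s>0$. Put $z_{i+1}=G(s,z_i,v_i)$ and $\Psi=\Phi_T^s(z_0,\cdot)$. Let $E$ be the set of input sequences with $D_sz_i\in\X$ and $|v_i|\le\kappa\|z_i\|$ for all $i<T$. On $E$, (iii) gives $\Lambda^{-i}\le\|z_i\|\le\Lambda^i$ for $i\le T$. Hence $E$ lies in a fixed cube $Q$.

Consider a block with initial state $z$ and inputs $\mathbf v$, and put $a=\|z\|$. On $E$ we have $(as,D_a^{-1}z)\in\K$, and the inputs of the block have norm at most $a\kappa\Lambda^{T_0}$. By uniform continuity there is $\eta_0>0$, independent of $(s,z_0)$, such that on $E'$
\[
\tfrac12\Lambda^{-T}\le a\le2\Lambda^T,\qquad(as,D_a^{-1}z)\in\K',\qquad\mathbf v/a\in Q_0 .
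\]
The first two conditions involve only earlier blocks. When they hold, \eqref{eq:rescale} and \eqref{eq:block2} show that the inputs $\mathbf v\in aQ_0$ with $J(\partial_{\mathbf v}\Phi^s_{T_0}(z,\mathbf v))\le\eta$ have volume at most $C\eta^\alpha$. The constant now depends on $T$, but the exponent does not. The argument of Step 2 therefore applies, and Lemma~\ref{lem:push} gives
\[
\int_E\varphi(\Psi)\le C\int_{\Ball_{\Lambda^T}}\varphi\qquad\text{for all Borel }\varphi\ge0 .
\]

On $\{t<\tau\}$, put $s=\|x_t\|$, which is positive by (iii). Put $z_i=D_s^{-1}x_{t+i}$ and $v_i=u_{t+i}/s$. Before the exit time, $v_i$ has conditional density at most $M\|z_i\|^{-m}\le M\Lambda^{mT}$. Apply Step 3 with $\varphi=(q\one_\X)\circ D_s$. The integral of $\varphi$ over $\Ball_{\Lambda^T}$ is at most $\epsilon\Vol(\Ball_{\Lambda^T})$, which proves (a).

(b) Split $\Ball_s$ into the shells $\{\sigma/2<\|x\|\le\sigma\}$ with $\sigma=2^{-j}s$, and condition on the shell that contains $x_0$. Only shells with $\sigma\le2R$ meet $\X$. Rescale states and inputs by $\sigma$. On $\{i<\tau\}$, the vector $(z_0,v_0,\dots,v_{i-1})$ lies in a fixed compact set and has density at most $CM^T$.

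For fixed $\sigma$ and fixed inputs, $z_0\mapsto z_i$ is a local diffeomorphism. By compactness, the rescaled shell is covered by a bounded number of balls on which this map is injective, with Jacobian bounded away from zero. So on $\{i<\tau\}$ the state $z_i$ has density at most $CM^T$, and it lies in $\Ball_{\Lambda^T}$. Conclude as in (a).
\end{proof}

\subsection{The Buffer}

\begin{proof}[Proof of Theorem~\ref{thm:buffer}]
Let $\Omega=\{x\in\X_1:g(x)>0\}$. If $r=n$, we use $g\le H\one_\Omega$. If $r<n$, we use $g(x)\le(L+H)\dist(x,\Omega^c)$ for $x\in\X$. This follows from the Lipschitz bound when the distance is less than $1$, and from $g\le H$ otherwise. Theorem~\ref{thm:spread}, with Jensen's inequality in the second case, gives
\begin{equation}\label{eq:g}
\E[g(x_t)\one_{\{t<\tau\}}\mid\F_{t-T}]\le\Delta\qquad\text{for }t\ge T .
\end{equation}
Put $A_t=\E[V(x_t)\one_{\{t\le\tau\}}]$. By \eqref{eq:almost},
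\[
A_{t+1}\le\rho A_t+\beta+\E[g(x_t)\one_{\{t<\tau\}}].
\]
The last term is at most $H$ for $t<T$, and at most $\Delta$ afterwards. Iteration gives \eqref{eq:mean}.

The variables $V(x_{t+1})\one_{\{t<\tau\}}$, centered by their conditional means given $\F_t$, are bounded martingale differences. The variables $g(x_t)\one_{\{t<\tau\}}$, centered given $\F_{t-T}$, are bounded martingale differences along each residue class modulo $T$. The averages of both sequences therefore tend to zero almost surely. Summing \eqref{eq:almost} and using \eqref{eq:g}, we get
\[
(1-\rho)\frac1t\sum_{i<t}V(x_i)\le\beta+\Delta+o(1)\qquad\text{on }\{\tau=\infty\},
\]
which is \eqref{eq:avg}.
\end{proof}

\subsection{Exact Convergence and Safety}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\textbf{Step 1.} The cost of a bad step.

Let $\xi_t$ be the indicator of the event that $t<\tau$ and $V(x_{t+1})>e^{-\lambda}V(x_t)$. For every $t<\tau$ we have $V(x_{t+1})\le L\Lambda\|x_t\|\le L\Lambda V(x_t)$. Put
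\[
h=\lambda+\log(L\Lambda),\qquad\theta=\frac{\lambda}{2h}\le\frac12,\qquad S_k=\xi_T+\dots+\xi_{T+k-1}.
\]
Then, for $T+k\le\tau$,
\begin{equation}\label{eq:count}
V(x_{T+k})\le e^{-\lambda k+hS_k}V(x_T).
\end{equation}
The exponent is at most $-\lambda k/2$ whenever $S_k\le\theta k$.

\textbf{Step 2.} Bad steps are rare at all times.

Put $\mu=C_0M^T\epsilon$. Lemma~\ref{lem:scaled}(a) gives $\E[\xi_t\mid\F_{t-T}]\le\mu$ for $t\ge T$. Take $C=2(33T+18)C_0$ in \eqref{eq:threshold}, so that $p=(33T+18)\mu/\theta$. Since $p\le1$, we have $\mu\le\theta/4$.

Let $Z_k=\sum_{t=T}^{T+k-1}(\xi_t-\E[\xi_t\mid\F_{t-T}])$. Each summand has second moment at most $\mu$, and summands whose indices differ by more than $T$ are orthogonal. Hence
\[
S_k\le\mu k+Z_k,\qquad\E Z_k^2\le(2T+1)\mu k .
\]
Put $k_j=2^j\lceil1/\theta\rceil$. First, $\Prob(S_{k_0}>0)\le\mu k_0\le2\mu/\theta$. Next, let $\mathcal E_j$ be the event that $S_k>\theta k$ for some $k\in(k_j,k_{j+1}]$. On $\mathcal E_j$ we have $Z_{k_{j+1}}>\theta k_j-2\mu k_j\ge\theta k_j/2$. Chebyshev's inequality gives
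\[
\sum_{j\ge0}\Prob(\mathcal E_j)\le\sum_{j\ge0}\frac{8(2T+1)\mu}{\theta^2k_j}\le\frac{16(2T+1)\mu}{\theta}.
\]

\textbf{Step 3.} Conclusions.

By the Borel--Cantelli lemma, almost surely $S_k\le\theta k$ for all large $k$. With \eqref{eq:count} and $\|x\|\le V(x)$, this proves (A). Outside an event of probability at most $(32T+18)\mu/\theta$, we have $S_k\le\theta k$ for all $k$. This proves (B).

In the setting of (C), Lemma~\ref{lem:scaled}(b) shows that $\xi_0=\dots=\xi_{T-1}=0$ outside an event of probability at most $T\mu$. Together with the previous bound, this proves (C).

Finally, in both safety statements $\tau<\infty$ would give $V(x_\tau)\le c$. This is impossible, since $x_\tau\notin\X$.
\end{proof}

\subsection{Sample Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
The best-of-$N$ policy is scaled $M$-diffuse with $M=\max(1,N/\Vol\{|v|\le\kappa\})$. Each $V\in\mathcal V$ vanishes at $0$, so $V\le L\|\cdot\|$. Define $\epsilon$ from the given $p$ by \eqref{eq:threshold}. Put
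\[
q(x)=\Prob_{\mathbf v}\big(\varrho(x,\mathbf v)>e^{-\lambda}\big),\qquad
\tilde q(x)=\Prob_{\mathbf v}\big(\varrho(x,\mathbf v)>e^{-2\lambda}\big)\ge q(x).
\]

\textbf{Step 1.} Finitely many scales suffice.

Let $\bar V$ be the homogeneous extension of $V$ from $\Ball_{s_*}$. It is $L$-Lipschitz. For $\|z\|=1$ and $0<s\le s_*/\Lambda$,
\[
\varrho(sz,\mathbf v)=\min_i\frac{\bar V(G(s,z,v_i))}{\bar V(z)},\qquad\bar V(z)\ge1 .
\]
This is $C_1L$-Lipschitz in $s$, where $C_1\ge1$ bounds $\partial_sG$ on the relevant compact set. Let $j_*$ be the least index with
\[
s_{j_*}\le\min\Big(\frac{s_*}{\Lambda},\frac{\lambda}{8C_1L}\Big).
\]
For $\lambda\le1$ we have $e^{-\lambda}-e^{-2\lambda}\ge\lambda/8$. Hence $q(ax)\le\tilde q(x)$ for all nonzero $x\in\Ball_{s_{j_*}}$ and all $a\in(0,1]$.

Suppose now that
\begin{equation}\label{eq:tested}
\int_{\Ball_{s_j}\cap\X}\tilde q\le2^{-n}\epsilon\Vol(\Ball_{s_j})\qquad\text{for }j=0,\dots,j_* .
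\end{equation}
Then \eqref{eq:fraction} holds. For $s\le s_{j_*}$, use the inequality just proved. For $s_{j+1}<s\le s_j$, enlarge $\Ball_s$ to $\Ball_{s_j}$, which multiplies its volume by at most $2^n$. For $s>R$, use $\X\subset\Ball_R$.

\textbf{Step 2.} The test detects a failure of \eqref{eq:tested}.

A function that violates \eqref{eq:tested} passes with probability at most $\exp(-2^{-n}\epsilon k)$. Take $k=\lceil2^n\epsilon^{-1}\log(|\mathcal V|/\delta)\rceil$ and use a union bound over $\mathcal V$. The total number of pairs is $(j_*+1)k$, which has the stated order.
\end{proof}

\section{More Details About the Examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
All distances here are in the maximum norm. Let $P$ be a finite $\frac18$-net in $\{\|x\|=1\}$. For $\ell\ge28$ put
\[
V(x)=\min\{4\|x\|,\ 1+\ell\dist(x,P)\},\qquad W=\{x:V(x)<4\|x\|\}.
\]
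Then $\|x\|\le V\le4\|x\|$. The set $W$ misses $\Ball_{1/4}$ and lies within distance $3/(\ell-4)$ of $P$, so $\Vol(W)=O(\ell^{-n})$. Outside $W$, the input $-x/2$ at least halves $V$. This gives (a) for large $\ell$.

Suppose that $\frac34\le\|x\|\le\frac32$. The point $x/\|x\|$ is within distance $\frac12\|x\|-\frac18$ of $x$, so some point of $P$ is reachable in one step. Every reachable $y$ has $4\|y\|\ge\frac32$. The minimum of $V$ over reachable points is therefore $1$, and it is attained only on $P$. So the minimizing policy enters $P$ and never leaves it.

Suppose that $\frac32<\|x\|\le4$. A minimizer $y$ has $V(y)\le2\|x\|$. Thus either $\|y\|=\frac12\|x\|>\frac34$, or $\dist(y,P)\le7/\ell\le\frac14$. Within two steps the state is in the previous range. This proves (b).

A uniform proposal gives $\|x+u\|\le\frac34\|x\|$ with probability at least $4^{-n}$. So best-of-$N$ satisfies \eqref{eq:fraction} with
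\[
\lambda=\log\tfrac43,\qquad q=\one_W+e^{-N/4^n},\qquad\epsilon\le C\ell^{-n}+e^{-N/4^n}.
\]
Theorem~\ref{thm:exact} applies with $M=N$, $L=4$ and $\Lambda=2$. Choosing first $N$ and then $\ell$ large makes $p\le\min(\delta,1)$. Since $V\le4$ on $\Ball_1$ and $V>4$ outside $\X$, part (C) gives (c).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Choose $x_0\in\X$ with $r(x_0)<n$. By Sard's theorem, the $\sigma$-compact set $S=\bigcup_{k\ge0}\Phi_k(x_0,\U^k)$ is null. Put
\[
V=\one_S,\qquad g(x)=\min\big(1,\ M\Vol\{u\in\U:F(x,u)\in S\}\big).
\]
The inequality in \eqref{eq:almost} holds with $\beta=0$. Each $F(\cdot,u)$ is a local diffeomorphism, so the preimage of $S$ under it is null. By Fubini's theorem, $g=0$ almost everywhere. Finally, $x_t\in S$ for all $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $r<n$. Take $F(x,u)=Ax+Bu$, with $A$ invertible of spectral radius less than one, and with reachable subspace $Y$ of dimension $r$. Let $\U$ be a cube, and choose a compact set $\X\ni0$ with $F(\X\times\U)\subset\X$. Put $V(x)=[\delta-\dist(x,Y)]^+$ and $g(x)=V(Ax)$.

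We have $V(F(x,u))=g(x)$, so \eqref{eq:almost} holds with $\beta=0$ and $H=\delta$. The Lipschitz constant of $g$ is independent of $\delta$. Since $A^{-1}Y=Y$, we can take $\epsilon=C\delta^{n-r}$. From $x_0=0$ the state stays in $Y$, so $V(x_t)=\delta=c\,\epsilon^{1/(n-r)}$ for all $t$.

Let $r=n$. Take $F(x,u)=x/4+u$, $\X=[-2,2]^n$ and $\U=[-1,1]^n$. Let $u_t$ be $-x_t/4$ plus an independent uniform point of $[-\frac12,\frac12]^n$. This policy is $1$-diffuse. Let $\Omega$ be a subset of that cube with volume $\epsilon\le1-\rho$, and put $V=1-\one_\Omega$. Then \eqref{eq:almost} holds with equality for $\beta=1-\rho-\epsilon$ and $g=\rho\one_\Omega$. The time average of $V$ tends almost surely to $1-\epsilon=(\beta+\rho\epsilon)/(1-\rho)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
Write $x=(y,z)$ with $y\in\R^{n/16}$, and let $F(x,u)=(2y,z/2)+u$. Put $a(x)=\|y\|^2/\|x\|^2$. For $x$ uniform on $\Ball_s$, this ratio has a beta distribution with mean $\frac1{16}$. It lies in $[\frac1{25},\frac19]$ except with probability at most $e^{-cn}$.

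If $a\le\frac19$, then $\|F(x,u)\|\le(\sqrt{2/3}+\frac1{20})\|x\|\le0.9\|x\|$ for every admissible input. If $a\ge\frac1{25}$, then $\|x\|\le5\|y\|$, and the next state $(y',z')$ satisfies
\[
\|y'\|\ge\tfrac74\|y\|,\qquad\|z'\|\le\tfrac{11}4\|y\| .
\]
So the condition $a\ge\frac1{25}$ persists, and $\|y_t\|$ grows exponentially.
\end{proof}

\end{document}
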